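# Streaming k–Median by Fair Bets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charikar, O'Callaghan and Panigrahy proved that metric k–Median can be approximated within a constant factor in one pass, with high probability, while storing $O(k\log^2 n)$ points. We give a short proof of this theorem that stores only $O(k\log n)$ points. Whenever memory is full, two neighboring points bet weight on a fair coin. The cost of every solution is then a martingale, and one concave potential bounds the variance accumulated over the whole stream. The proof needs no facility location, no phases and no running estimate of the optimum.

**Categories and Subject Descriptors:** F.2.2 [Theory of Computation]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, k-median, data streams, martingales

## 1. INTRODUCTION

A streaming algorithm reads its input in order and can remember only a small part of it. In the k–Median problem the input consists of $n$ points of a metric space, and the task is to choose $k$ medians that minimize the total distance from the points to their nearest medians. The usual plan is to maintain a small weighted summary of the stream and to cluster the summary at the end.

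Guha *et al.* [9] followed this plan to obtain a $2^{O(1/\epsilon)}$ approximation in space $O(n^\epsilon)$. The main theorem of Charikar, O'Callaghan and Panigrahy [5, Theorem 1] gives a constant factor, with probability $1-1/\mathrm{poly}(n)$, in the space of $O(k\log^2 n)$ points. Their algorithm raises a lower bound on the optimum in phases. In each phase it runs $O(\log n)$ copies of Meyerson's online facility location algorithm [11].

The simplest earlier proof we know is that of Braverman *et al.* [4], who showed that one copy suffices and so reduced the space to $O(k\log n)$. It still has three parts. Online facility location is analyzed by cutting each optimal cluster into rings. Tail bounds are proved for the cost and the number of facilities. Finally, the error is controlled as each phase reclusters the output of the previous one. This suggests a question: *can a single rule, applied whenever memory is full, be analyzed over the whole stream at once?*

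**Our Results:** We give such a rule. A stored point and its nearest stored neighbor toss a fair coin, and the loser pays the winner the smaller of their two weights. A point with no weight left is discarded.

The earlier proofs bound the total distance that weight is moved. We let the errors of the moves cancel, so only their variance has to be bounded. A fair bet lowers a concave potential, in expectation, by an amount that pays for its variance. With room for $2s$ points, the total variance comes to $O(\mathrm{OPT}^2/s)$, however long the stream is. Taking $s=O(k\log n)$ then permits a union bound over all solutions.

The proof consists of a counting argument (Lemma 1), a calculation for one bet (Lemma 2), and the maximal inequality for supermartingales (Lemma 3). It also gives more than the theorem requires: with $O(\epsilon^{-2}k\log n)$ points, the summary preserves the cost of *every* choice of $k$ input points to within $\epsilon\,\mathrm{OPT}$. We have not optimized constants or running time. A direct implementation takes expected amortized time $O(s^2)$ per point, whereas a step of online facility location is linear in the size of its summary.

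**Related Work:** The facility location approach was streamlined for k–Means by Shindler *et al.* [13] and extended to adaptive streams by Cohen *et al.* [6]. Braverman *et al.* [3] improved the approximation factor for k–Median in space $O(k\log n)$. Summaries that preserve the cost of all solutions are called coresets. A streaming coreset of $O(\epsilon^{-2}k\log k\log n)$ points is constructed in [2], with the algorithm of [4] as a subroutine.

Several of our ingredients come from elsewhere. Unbiased transfers between two coordinates underlie pivotal sampling [7] and dependent rounding [14], and the local pivotal method [8] makes such transfers between nearest neighbors. Choosing a move with probability inversely proportional to its cost is the idea of the Harmonic algorithm [12]; here the cost is a variance. Kyng *et al.* [10] analyzed repeated graph sparsification as one martingale, stopped when the approximation first fails. The reclustering step in Section 2.3 is standard [9, 5]. To our knowledge, the betting rule for k–Median and the potential that bounds its variance are new.

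## 2. K–MEDIAN BY FAIR BETS

Let $X$ be a stream of $n\ge2$ points of a metric space, in an arbitrary order fixed in advance. Repeated points count as separate members of $X$. A *solution* is a nonempty set $C$ of at most $k$ members of $X$, so there are at most $n^k$ solutions. For weights $w_x\ge0$, write

$$\mathrm{cost}(C)=\sum_{x\in X}\mathrm{dist}(x,C),\qquad \mathrm{cost}_w(C)=\sum_{x\in X}w_x\,\mathrm{dist}(x,C).$$

Let OPT be the least value of $\mathrm{cost}(C)$ over all solutions. As in [5], the algorithm knows $n$, can compute distances between stored points, and can make random choices with probabilities computed from them. Space is measured in points, each stored with $O(1)$ numbers.

The algorithm keeps a weighted set $S$ of at most $2s$ points, where $s\ge4k$ will be chosen later. Ties are broken by stream order.

**SUMMARIZE**(point stream $X$, integer $s$)

1. $S\leftarrow\emptyset$.
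2. For each arriving point $y$:
   - (a) If some $x\in S$ is at distance $0$ from $y$, add $1$ to $w_x$ and discard $y$. Otherwise insert $y$ into $S$ with $w_y=1$.
   - (b) While $|S|=2s$, call **BET**.
3. Return $S$ and its weights.

**BET**(weighted set $S$)

1. For each $x\in S$, let $\bar x$ be the nearest other point of $S$, and let $m_x=\min(w_x,w_{\bar x})$. The *stake* of $x$ is $g_x=m_x\,\mathrm{dist}(x,\bar x)>0$.
2. Let $T$ be the $s$ points of smallest stake. Choose $x\in T$ with probability $p_x$ proportional to $1/g_x^2$.
3. Toss a fair coin. On heads, move weight $m_x$ from $\bar x$ to $x$. On tails, move it from $x$ to $\bar x$. Discard any point whose weight becomes $0$.

Bets conserve total weight, so all weights are integers no larger than $n$. Each bet discards a point with probability at least $1/2$. Hence the algorithm halts with probability 1, after at most $2n$ bets in expectation.

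For the analysis, give unread points weight $1$ and discarded points weight $0$.

DEFINITION 1. *Fix $0<\epsilon\le1$. The error of a solution $C$ is $D_C=\mathrm{cost}_w(C)-\mathrm{cost}(C)$. The weights are* accurate *if $|D_C|\le\epsilon\,\mathrm{OPT}$ for every solution $C$.*

All errors start at $0$, and only bets change them. We will show that the weights are likely to stay accurate. If $\mathrm{OPT}=0$, the stream occupies at most $k$ locations and no bet occurs, so assume $\mathrm{OPT}>0$.

### 2.1 The effect of one bet

Fix an optimal solution $C^*$, and define

$$r_x=\mathrm{dist}(x,C^*),\qquad f=\frac{8\,\mathrm{OPT}}{s},\qquad Z=\prod_{x\in X}\sqrt{1+\frac{w_xr_x}{f}}.$$

The algorithm knows none of these quantities. The potential $Z$ is always at least $1$, and its initial value is at most $\exp(\sum_x r_x/(2f))=e^{s/16}$.

DEFINITION 2. *A point $x\in S$ is* good *if $\mathrm{dist}(x,\bar x)\le2r_x$ and $w_xr_x\le f$.*

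LEMMA 1. *If the weights are accurate when a bet begins, then at least half the points of $T$ are good, and every stake in $T$ is at most $2f$.*

PROOF. Group the points of $S$ by their nearest median in $C^*$. In a given group, let $y$ be a point with least $r_y$. Every other point $x$ of the group has

$$\mathrm{dist}(x,\bar x)\le\mathrm{dist}(x,y)\le r_x+r_y\le2r_x.$$

So the first condition fails for at most $k\le s/4$ points. By accuracy, $\sum_x w_xr_x=\mathrm{cost}_w(C^*)\le2\,\mathrm{OPT}=sf/4$, so the second fails for at most $s/4$ points. Thus at most $s/2$ points of $S$ are not good, which gives the first claim.

A good point has stake $g_x\le2m_xr_x\le2f$. Since $S$ contains more than $s$ good points, its $s$ smallest stakes are at most $2f$. □

The next lemma shows that one quantity $v$ governs both the spread of the errors and the fall of the potential. Primes denote values after a bet, and expectations are conditioned on everything before it.

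LEMMA 2. *Suppose the weights are accurate when a bet begins, and let $v=\sum_{x\in T}p_x(g_x/f)^2$. Then for every solution $C$ and every $|t|\le1/2$,*

$$\mathbf E\big[e^{t(D'_C-D_C)/f}\big]\le1+t^2v\qquad\text{and}\qquad\mathbf E\big[Z'/Z\big]\le1-\frac v{256}.$$

PROOF. Suppose $x$ is chosen. The coin changes $D_C$ by $\pm m_x(\mathrm{dist}(x,C)-\mathrm{dist}(\bar x,C))$. By the triangle inequality and Lemma 1, this is at most $g_x\le2f$ in absolute value. Since $\cosh z\le1+z^2$ for $|z|\le1$, the average of $e^{t(D'_C-D_C)/f}$ over the coin is at most $1+t^2(g_x/f)^2$. Averaging over $x$ gives the first bound.

For the second, again suppose $x$ is chosen, and put

$$a=\frac{m_xr_x}{f+w_xr_x},\qquad b=\frac{m_xr_{\bar x}}{f+w_{\bar x}r_{\bar x}}.$$

Both lie in $[0,1)$. The ratio $Z'/Z$ is $\sqrt{(1+a)(1-b)}$ on heads and $\sqrt{(1-a)(1+b)}$ on tails. Using $\sqrt{1-z}\le1-z/2$, the average $\mu_x$ of these two values satisfies

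$$\mu_x^2=\frac{1-ab+\sqrt{(1-a^2)(1-b^2)}}2\le\frac{1+\sqrt{1-a^2}}2\le1-\frac{a^2}4,$$

and hence $\mu_x\le1-a^2/8\le1$. If $x$ is good, then $a\ge m_xr_x/(2f)\ge g_x/(4f)$, so $\mu_x\le1-(g_x/f)^2/128$.

By the choice of $p_x$, the $s$ terms in the sum defining $v$ are equal. The good points therefore contribute at least $v/2$ to it, by Lemma 1. It follows that $\mathbf E[Z'/Z]=\sum_{x\in T}p_x\mu_x\le1-v/256$. □

### 2.2 Bounding the total error

We use the maximal form of Markov's inequality [15]: if $Y_0,Y_1,\dots$ is a nonnegative supermartingale and $y>0$, then $\Pr[\sup_iY_i\ge y]\le\mathbf E[Y_0]/y$.

LEMMA 3. *Let $L=\epsilon^2s/8192$. The final weights are accurate with probability at least $1-2n^ke^{-L}$.*

PROOF. Regard each execution of Step 2(a) and each bet as one time step. Freeze the process when it ends or when the weights first cease to be accurate. Let $\theta=\epsilon^2/256$. For each solution $C$ and each of the two values $t=\pm\epsilon/256$, consider

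$$Y=\sqrt{Z^{\theta}\,e^{tD_C/f}}.$$

We claim that $Y$ is a supermartingale. Inserting a point into $S$ changes no weight. Absorbing a repeated point leaves $D_C$ unchanged and does not increase $Z$, because $1+\alpha+\beta\le(1+\alpha)(1+\beta)$ for $\alpha,\beta\ge0$. For a bet, use $\sqrt{AB}\le(A+B)/2$, then $u^\theta\le1+\theta(u-1)$ and Lemma 2:

$$\mathbf E\Big[\frac{Y'}Y\Big]\le\frac12\,\mathbf E\big[(Z'/Z)^\theta\big]+\frac12\,\mathbf E\big[e^{t(D'_C-D_C)/f}\big]\le\frac12\Big(1-\frac{\theta v}{256}\Big)+\frac12\big(1+t^2v\big)=1.$$

Initially $Y\le e^{\theta s/32}=e^{L}$, so $Y$ ever reaches $e^{2L}$ with probability at most $e^{-L}$.

Now suppose the process freezes with $|D_C|>\epsilon\,\mathrm{OPT}$ for some $C$. Take $t$ with the sign of $D_C$. Then $tD_C/f>\epsilon^2s/2048=4L$, and since $Z\ge1$, the corresponding $Y$ exceeds $e^{2L}$. A union bound over the at most $2n^k$ pairs $(C,t)$ completes the proof. □

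### 2.3 From the summary to k medians

Given a constant $\gamma>0$, run **SUMMARIZE** with

$$s=\big\lceil8192\,\epsilon^{-2}\ln(2n^{k+\gamma})\big\rceil=O(\epsilon^{-2}k\log n).$$

Then $s\ge4k$, and by Lemma 3 the final weights are accurate with probability at least $1-n^{-\gamma}$.

At the end of the stream, output a $c$-approximate k–Median solution $\hat C\subseteq S$ for the weighted set $S$. Exhaustive search achieves $c=1$ in space $O(s)$. If polynomial time is wanted, we use an offline approximation algorithm, as [5] does. For any fixed $\eta>0$, local search with a constant number of simultaneous swaps achieves $c=3+\eta$ for metric k–Median in polynomial time [1]. It treats integer weights as multiplicities and stores only the current solution and one candidate.

To bound the cost of $\hat C$, move each median of $C^*$ to its nearest point of $S$. The median serving a point $x\in S$ moves by at most $r_x$, so it ends within $2r_x$ of $x$. Hence $S$ contains a solution of weighted cost at most $2\,\mathrm{cost}_w(C^*)$. When the weights are accurate,

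$$\mathrm{cost}(\hat C)\le\mathrm{cost}_w(\hat C)+\epsilon\,\mathrm{OPT}\le2c\,\mathrm{cost}_w(C^*)+\epsilon\,\mathrm{OPT}\le\big(2c(1+\epsilon)+\epsilon\big)\mathrm{OPT}.$$

The same argument, moving medians to their nearest points of $X$, shows that allowing medians outside $X$ lowers the optimum by at most a factor of $2$. The ratio is therefore constant under that convention too. Setting $\epsilon=1$ proves the theorem of [5], with one logarithm fewer in the space bound.

THEOREM 1. *For every constant $\gamma>0$, there is a one-pass algorithm for metric k–Median that always stores $O(k\log n)$ points and, with probability at least $1-n^{-\gamma}$, outputs an $O(1)$-approximate solution.*

## 3. REFERENCES

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, v. 33, 2004.

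[2] V. Braverman, D. Feldman, H. Lang, A. Statman, and S. Zhou. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889.

[3] V. Braverman, H. Lang, K. Levin, and Y. Rudoy. Metric k-median clustering in insertion-only streams. *Discrete Applied Mathematics*, 2021.

[4] V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, and B. Tagiku. Streaming k-means on well-clusterable data. *Proc. SODA*, 2011.

[5] M. Charikar, L. O'Callaghan, and R. Panigrahy. Better streaming algorithms for clustering problems. *Proc. STOC*, 2003.

[6] E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer. Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669, 2026.

[7] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, v. 85, 1998.

[8] A. Grafström, N. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, v. 68, 2012.

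[9] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. Clustering data streams. *Proc. FOCS*, 2000.

[10] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. *Proc. SODA*, 2017.

[11] A. Meyerson. Online facility location. *Proc. FOCS*, 2001.

[12] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, v. 38, 1994.

[13] M. Shindler, A. Wong, and A. Meyerson. Fast and accurate k-means for large datasets. *Proc. NIPS*, 2011.

[14] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *Proc. FOCS*, 2001.

[15] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
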